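# What the absence of repetition certifies in a Sequential Monte Carlo sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Sequential Monte Carlo (SMC) on finite spaces, with multinomial resampling and non-adaptive proposals and weights. No bound on the weights and no mixing condition is assumed. We prove that a run is unlikely to keep $n$ effective ancestors through all $k$ generations and yet misestimate a given bounded statistic by much more than $n^{-1/2}+(\log k)/n$. The error is measured against the target *conditioned on a fixed set of trajectories*. For the redistricting sampler on certain planar maps, runs with little repetition miss almost all of the target. One further run, with the enacted plan planted in it, protects outlier claims against such omissions.

**Keywords:** Sequential Monte Carlo, concentration inequalities, diagnostics, redistricting.

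## 1. Introduction

The SMC sampler of McCartan and Imai (2023) builds $S$ districting plans in parallel, one district per generation. Each new partial plan extends a parent drawn with replacement, so an early district can end up in many outputs. Cannon, DeFord and Duchin (2024) record these relationships in a *descendancy diagram* and find severe repetition on real maps. They ask what the available guarantees and diagnostics say about the histograms and boxplots offered in court. They also question whether agreement among several short runs deserves any confidence.

Their work shows that heavy repetition is a reason to distrust a sample. This paper takes up the converse. Suppose that a run shows little repetition, and that nothing else is known about the map or the weights. What can be concluded?

Existing theory does not answer this. Finite-sample bounds for SMC require advance control of the weights, or of the divergence between the intermediate distributions and the target (Del Moral, 2004; Huggins and Roy, 2019; Golowich et al., 2026). Such control is not available for a real state. Chan and Lai (2013) and Lee and Whiteley (2018) estimate the variance from the ancestry of one run, but their estimators are justified as $S\to\infty$ with the model fixed. Limit theorems for the ancestry itself have been verified under strong mixing (Koskela et al., 2024). The work closest in spirit is that of Chatterjee and Diaconis (2018) on importance sampling without resampling. They show that variance-based diagnostics can be fooled, and they propose watching the largest normalized weight.

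We prove a finite-sample guarantee whose only condition on the run is read off its ancestry. It covers every sampler with multinomial resampling whose proposals and weights are fixed in advance. In particular, it covers the McCartan–Imai sampler with fixed tuning on every map, dead ends included.

The proof borrows three tools:

- the log-Laplace recursion for branching processes (Harris, 1963);
- negative association of multinomial counts (Joag-Dev and Proschan, 1983);
- soft truncation in the manner of Catoni (2012).

The new step is a two-sided comparison between SMC and a branching process in which errors do not compound from one generation to the next.

### 1.1. Motivating questions

We number generations in the order they are drawn. A *family* consists of a first-generation node and its descendants. If family $i$ has $N_t^i$ nodes in generation $t$, the *effective number of ancestors* of that generation is
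$$n_t=\Big(\sum_i N_t^i\Big)^2\Big/\sum_i (N_t^i)^2 .$$
A run **passes at level $n$** if it reaches the last generation and $n_t\ge n$ for every $t\ge1$. For example, a completed run passes if no first district ever fills more than $1/n$ of a generation.

**Question 1 (Agreement).** Must independent runs that pass agree with each other?

**Question 2 (Accuracy).** If they do, how is their common answer related to the target $\pi$?

Theorem 2.1 answers both. There is a nonrandom set $\Omega$ of labeled plans with the following property. For each statistic with values in $[0,1]$, the probability of passing while missing its mean under $\pi(\cdot\mid\Omega)$ by more than $\varepsilon$ is at most
$$7e^{-c\varepsilon^2n}+3ke^{-c\varepsilon n},$$
where $c>0$ is an absolute constant. The first term has the same form as for $n$ independent draws. So passing runs may omit labeled plans, but they weight the rest almost correctly.

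**Question 3 (Diagnostics).** Can the Gelman–Rubin statistic, or anything else computed from ordinary runs, detect an omission?

In general it cannot. Proposition 3.2 gives two planar maps whose runs are indistinguishable at subexponential sample sizes. A party wins no seats under one target and nearly all of them under the other.

**Question 4 (Outliers).** Can an ensemble that may be incomplete still support the claim that an enacted plan is an outlier?

It can, if both the ensemble and one run planted with the enacted plan pass (Theorem 3.4).

## 2. Structure of runs with little repetition

We first state the main theorem. We then compare a run with a branching process and use the comparison to control the run's total mass. Finally we extract the set $\Omega$.

### 2.1. Setup

A *sampler* consists of finite sets $E_0=\{\varnothing\},E_1,\dots,E_k$ and nonnegative matrices $Q_t$ indexed by $E_{t-1}\times E_t$. A state $y\in E_t$ records its whole history $y_0,\dots,y_t=y$, and $Q_t(x,y)=0$ unless $x=y_{t-1}$. We write $Q_tf(x)=\sum_yQ_t(x,y)f(y)$, and $\mu(f)=\sum_x\mu(x)f(x)$ for a measure $\mu$. Put
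$$w(y)=\prod_{s=1}^{t}Q_s(y_{s-1},y_s)\quad(y\in E_t),\qquad W_t=w(E_t),\qquad W=W_k,$$
and assume $W>0$. A *plan* is an $x\in E_k$ with $w(x)>0$. The *target* is $\pi=w/W$.

An **ordinary run** of width $S$ starts from one node with state $\varnothing$. Each of the $S$ nodes of generation $t$ independently picks a parent in generation $t-1$ and a state $y$. It does so with probability proportional to $Q_t(\text{parent's state},y)$. If all of these numbers vanish, the run halts. We write $\hat f$ for the average of $f$ over generation $k$.

A **run planted with the plan $x$** is the conditional SMC of Andrieu, Doucet and Holenstein (2010). In each generation $t$, one node at an independent uniform position receives the state $x_t$. Its parent is the previous planted node, or the root if $t=1$. The other nodes, called *free*, are drawn as before and may choose the planted node as their parent. In an ordinary run all nodes are free.

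For the McCartan–Imai sampler, generations $1,\dots,k-1$ are the splits and generation $k$ is the final resampling. The entry $Q_t(x,y)$ is the resampling weight of $x$ times the probability that one attempted split of $x$ gives $y$ and is accepted. A rejection triggers a fresh choice of parent, which yields the rule above. Plans are *labeled*, meaning that they remember the order of their districts.

Let $D$ be the number of free nodes per generation. We attach masses to the nodes by
$$\gamma_0=\delta_\varnothing,\qquad Z_t=\gamma_{t-1}(Q_t1),\qquad b_t=Z_t/D,\qquad \gamma_t=b_t\sum_{\text{nodes of generation }t}\delta_{\text{state}} .$$
Given the past, the free states in generation $t$ are independent with law $\nu_t=\gamma_{t-1}Q_t/Z_t$. Let $\gamma_t^i$ be the part of $\gamma_t$ carried by family $i$. For $t\ge2$, a free node joins family $i$ with probability
$$p_t^i=\gamma_{t-1}^i(Q_t1)/Z_t,$$
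which we call the family's *share*. In an ordinary run, $Z_k$ is the usual unbiased estimate of $W$. None of these masses is needed to check whether a run passes.

Lastly, let $\pi_t$ be the law of $x_t$ under $\pi$, and let $\eta_t=w/W_t$ on $E_t$. We measure how hard a plan is to reach by
$$H(x)=\sum_{t=1}^k\frac{\pi_t(x_t)}{\eta_t(x_t)}=\sum_{t=1}^k\frac{W_t}{W}\,Q_{t+1}\cdots Q_k1(x_t).$$

**Theorem 2.1 (Passing runs sample a conditioned target).** *There is an absolute constant $c>0$ with the following property. Take any sampler, $S\ge2$, $n\ge1$ and $\varepsilon\in(0,1)$, and put*
$$\beta=7e^{-c\varepsilon^2n}+3ke^{-c\varepsilon n}.$$
*Then there is a nonrandom, nonempty set $\Omega$ of plans such that the following hold.*

*(a) For every run of width between $S$ and $2S$, ordinary or planted with any fixed plan, and every $f:E_k\to[0,1]$,*
$$\mathbb P\big(\text{the run passes at level }n\text{ and }|\hat f-\pi(f\mid\Omega)|>\varepsilon\big)\le\beta .$$

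*(b) For every ordinary run of such a width,*
$$\mathbb P\big(\text{the run passes at level }n\text{ and }|Z_k/w(\Omega)-1|>\varepsilon\big)\le\beta .$$

*(c) $\Omega$ contains every set $A$ of plans on which $H\le\pi(A)S/(\varepsilon n)$.*

We call $\Omega$ the *visible set*. By (c), it contains every plan once $S$ is large enough for the given sampler, $n$ and $\varepsilon$. The exponent $\varepsilon^2n$ is optimal up to the constant, since a run with $k=1$ is an independent sample and passes at level $S$.

The condition cannot be checked in the last generation alone.

**Example (A temporary takeover).** Let $k=3$. A first-generation node has type $\mathsf a$ with probability $1/S$, type $\mathsf b$ with probability $S^{-3/4}$, and type $\mathsf c$ otherwise. Types are inherited. The three types have weights $(S^{3/2},1,1)$ in the first resampling and $(0,S,1)$ in the second. Let $S\to\infty$.

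With probability tending to $1/e$, there is no node of type $\mathsf a$. Then about $S^{1/4}$ nodes of type $\mathsf b$ reach generation 2, and they parent almost all the outputs.

With the same limiting probability, there is exactly one node of type $\mathsf a$. Its family leaves only about $\sqrt S$ places in generation 2. With high probability none of them goes to type $\mathsf b$, so every output has type $\mathsf c$.

In both cases $n_3\to\infty$ in probability, yet the two samples disagree completely.

For the rest of this section, "pass" means pass at level $n$, and we fix
$$\delta=\varepsilon/120,\qquad \lambda=\delta n/6000,\qquad c=10^{-9}.$$
We assume $n\ge320$. Otherwise $\beta>1$, and we may take $\Omega$ to be the set of all plans. We also assume $D\ge n-1$, since no narrower run can pass. Note that $S/2\le D\le2S$.

### 2.2. Comparison with a branching process

For $\theta>0$ and $y\ge0$, let $T_\theta y=(1-e^{-\theta y})/\theta$. This is increasing and concave in $y$ and nonincreasing in $\theta$. It satisfies
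$$ye^{-\theta y}\le T_\theta y\le y.\tag{1}$$

We define nonrandom *reference masses* $z_t$, and set $\theta_t=z_t/S$. Start with $z_1=W_1$. Once $z_1,\dots,z_t$ are defined, associate to each $g:E_t\to[0,\infty)$ the recursion
$$\varphi_t=g,\qquad \varphi_{s-1}=Q_s(T_{\theta_s}\varphi_s)\quad(1\le s\le t),\qquad \Lambda_t(g)=\varphi_0(\varnothing).\tag{2}$$
The function $u\mapsto\Lambda_t(uQ_{t+1}1)$ is continuous, strictly increasing, and zero at zero. If it reaches $\lambda$, define $z_{t+1}$ by
$$\Lambda_t(\lambda Q_{t+1}1/z_{t+1})=\lambda.\tag{3}$$
Otherwise we say that the construction *stops* at $t+1$.

The quantity $e^{-\Lambda_t(g)}$ is a Laplace transform for a branching process with Poisson offspring and node masses $\theta_s$. Thus $\Lambda_t(g)$ is a mean that discounts rare, very large families. This is why $z_t$ can describe a typical run even when it is far below $W_t$.

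Call generation $t\ge2$ *spread* if its $\lfloor n/16\rfloor$ largest shares sum to at most $1/2$. In that case every share is at most $1/2$, and the shares that are at most $16/n$ sum to at least $1/2$.

Let $U_t$ be the event that $z_s/2\le Z_s\le4z_s$ for all $s\le t$ and that generations $2,\dots,t$ are spread. It is determined by the generations before $t$, and $U_1$ always holds. On $U_t$,
$$\theta_s/4\le b_s\le8\theta_s\qquad(s\le t).\tag{4}$$
If the construction stops at $t$, we set $U_t=\dots=U_k=\emptyset$.

The bounds in (4) are loose by constant factors in every generation. These factors do not compound, because $T_{a\theta}y=T_\theta(ay)/a$ lets us absorb all of them into a single rescaling of $g$.

Define $\ell(y)=\frac18\log(2-e^{-8y})$ for $y\ge0$. This function is nonnegative and increasing, with $\ell(0)=0$, $\ell'(0)=1$ and $\ell''\ge-16$. Hence
$$\ell(y)\ge y-8y^2.\tag{5}$$
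A prime on a sum or product over families means that the planted family, if there is one, is left out.

**Lemma 2.2 (Two-sided comparison).** *Suppose that $z_1,\dots,z_t$ are defined. For every $g:E_t\to[0,\infty)$ and every real $a$,*
$$\mathbb P\big(U_t,\ \gamma_t(g)\le\Lambda_t(g)-a\big)\le e^{-a/8},\tag{6}$$
$$\mathbb P\Big(U_t,\ {\sum_i}'\,\ell(\gamma_t^i(g))\ge\Lambda_t(g)+a\Big)\le e^{-8a}.\tag{7}$$

*Proof.* Let $\varphi_s$ be given by (2). Write $\mathbb E_{s-1}$ for expectation given the generations before $s$. Each one-step calculation below is made on $U_s$, with $b=b_s$.

*Lower tail.* A planted node can only increase $\gamma_s(\varphi_s)$. Using $Db\,\nu_s=\gamma_{s-1}Q_s$ and $b/8\le\theta_s$, we get
$$\begin{aligned}
\mathbb E_{s-1}e^{-\gamma_s(\varphi_s)/8}
&\le\big(1-\nu_s(1-e^{-b\varphi_s/8})\big)^D\\
&\le\exp\big(-\tfrac18\gamma_{s-1}Q_s(T_{b/8}\varphi_s)\big)\le e^{-\gamma_{s-1}(\varphi_{s-1})/8}.
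\end{aligned}$$
The events $U_s$ decrease, and each is determined before generation $s$. Iterating therefore gives $\mathbb E[e^{-\gamma_t(g)/8};U_t]\le e^{-\Lambda_t(g)/8}$. Markov's inequality gives (6).

*Upper tail.* Put
$$G_s={\prod_i}'\big(2-e^{-8\gamma_s^i(\varphi_s)}\big).$$
We claim that $\mathbb E_{s-1}G_s\le G_{s-1}$ on $U_s$, for $s\ge2$.

We need an elementary inequality. For $0\le p\le1/2$ and $y\ge0$,
$$-\log(1-p+pe^{-y})\le2p(1-e^{-y/2}).\tag{8}$$
Both sides vanish at $y=0$. By convexity of the exponential, the derivative of the left side satisfies
$$\frac{p}{(1-p)e^y+p}\le pe^{-(1-p)y}\le pe^{-y/2},$$
and the last expression is the derivative of the right side. This proves (8).

Take an unplanted family $i$ with share $p=p_s^i>0$. Then $p\le1/2$, and a node that joins this family has state law $\nu^i=\gamma_{s-1}^iQ_s/(pZ_s)$. Apply Jensen's inequality, then (8), then $4b\ge\theta_s$:
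$$\begin{aligned}
-\log\mathbb E_{s-1}e^{-8\gamma_s^i(\varphi_s)}
&=-D\log\nu^i\big(1-p+pe^{-8b\varphi_s}\big)\\
&\le2Dp\,\nu^i\big(1-e^{-4b\varphi_s}\big)\\
&=8\gamma_{s-1}^iQ_s(T_{4b}\varphi_s)\le8\gamma_{s-1}^i(\varphi_{s-1}).
\end{aligned}$$
So each factor of $G_s$ has conditional mean at most the corresponding factor of $G_{s-1}$. This also holds for a family of share zero, whose new factor is 1.

Now condition further on which family each free node joins. The states are then independent, and the conditional mean of $G_s$ is
$${\prod_i}'\big(2-r_i^{N_s^i}\big),\qquad r_i=\nu^i(e^{-8b\varphi_s})\in(0,1],$$
where we take $r_i=1$ for families of share zero. The numbers of free nodes joining the families are multinomial, hence negatively associated (Joag-Dev and Proschan, 1983). For such variables, a product of nonnegative nondecreasing functions of distinct coordinates has mean at most the product of the means. This proves the claim.

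In generation 1, the unplanted families are $D$ independent single nodes. Since $8b_1\ge\theta_1$,
$$\mathbb EG_1=\big(1+\nu_1(1-e^{-8b_1\varphi_1})\big)^D\le\exp\big(8Q_1(T_{8b_1}\varphi_1)(\varnothing)\big)\le e^{8\Lambda_t(g)}.$$
Hence $\mathbb E[G_t;U_t]\le e^{8\Lambda_t(g)}$. As $G_t=\exp\big(8\sum_i'\ell(\gamma_t^i(g))\big)$, Markov's inequality gives (7). ∎

The comparison requires the mass to have stayed on scale so far. In a passing run, it also keeps the mass on scale for one more generation.

**Lemma 2.3 (Passing runs stay on scale).** $\mathbb P(\text{pass},\ U_k^c)\le3ke^{-\lambda/16}$.

*Proof.* It suffices to show that $\mathbb P(\text{pass},\ U_{t-1}\setminus U_t)\le3e^{-\lambda/16}$ for each $t\ge2$ such that $z_{t-1}$ is defined.

Suppose first that the construction stops at $t$. Then $\Lambda_{t-1}(g)\le\lambda$ for $g=uQ_t1$ and every $u\ge0$. There are finitely many possible runs and $\log2>1/2$. So we can fix $u$ so large that every family of positive share has $\ell(\gamma_{t-1}^i(g))\ge1/16$. A passing run has at least $n-1$ such unplanted families, and $(n-1)/16\ge2\lambda$. By (7), the probability in question is at most $e^{-8\lambda}$.

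Otherwise let $g=\lambda Q_t1/z_t$. Then $\Lambda_{t-1}(g)=\lambda$ and $\gamma_{t-1}(g)=\lambda Z_t/z_t$. On $U_{t-1}$, the event $U_t$ can fail in three ways.

*Case 1: $Z_t<z_t/2$.* By (6) with $a=\lambda/2$, this has probability at most $e^{-\lambda/16}$.

*Case 2: $Z_t>0$ and generation $t$ is not spread.* Some $\lfloor n/16\rfloor$ families, determined by the past, have total share above $1/2$. If the run passes, the Cauchy–Schwarz inequality shows that they hold at most $(D+1)/4\le D/3$ nodes of generation $t$. By Hoeffding's inequality, this has conditional probability at most $e^{-D/18}\le e^{-\lambda/16}$.

*Case 3: generation $t$ is spread and $Z_t>4z_t$.* Here $\gamma_{t-1}^i(g)\ge4\lambda p_t^i$. If $p_t^i\le16/n$, then (5) gives
$$\ell(\gamma_{t-1}^i(g))\ge\ell(4\lambda p_t^i)\ge4\lambda p_t^i(1-512\lambda/n)\ge3.6\,\lambda p_t^i .$$
The unplanted families of this kind have total share at least $1/2-16/n\ge0.45$. So the sum in (7) exceeds $3\lambda/2$, which has probability at most $e^{-4\lambda}$. ∎

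### 2.3. The visible set

Suppose that $z_1,\dots,z_k$ are all defined. For $h:E_k\to[0,\infty)$, put
$$F(h)=\Lambda_k(\lambda h/z_k)/\lambda.$$
Let $\varphi_t$ now be the solution of (2) started from the constant $\varphi_k=\lambda/z_k$. Define
$$v(x)=\exp\Big(-\sum_{t=1}^k\theta_t\varphi_t(x_t)\Big),\qquad \mu(x)=\frac{w(x)v(x)}{z_k},\qquad \Delta=F(1)-\mu(1),$$
and let $\Omega_0$ be the set of plans with $v\ge1/e$.

The functional $F$ is not linear. The next lemma shows that the single number $\Delta$ controls both how far $F$ can exceed $\mu$ and how far $\mu$ is from a restriction of $w/z_k$.

**Lemma 2.4 (From a truncated mean to a conditioned target).** *For every $h\ge0$ we have $F(h)\le\mu(h)+\Delta$. Moreover,*
$$\sum_x\Big|\mu(x)-\frac{w(x)}{z_k}\mathbf 1_{\Omega_0}(x)\Big|\le2e\Delta .$$

*Proof.* Each step of (2) is smooth, concave and nondecreasing, so $F$ is smooth and concave. By the chain rule, its gradient at the constant function 1 is $\mu$. The tangent inequality $F(h)\le F(1)+\mu(h-1)$ is the first claim.

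For the second claim, write $u_t=\theta_t\varphi_t$. Define a measure on $E_t$ by
$$\alpha_t(y)=w(y)\exp\Big(-\sum_{1\le s<t}u_s(y_s)\Big).$$
From (2),
$$\alpha_1(T_{\theta_1}\varphi_1)=\lambda F(1),\qquad \alpha_k(e^{-u_k}\varphi_k)=\lambda\mu(1),$$
$$\alpha_t(e^{-u_t}\varphi_t)=\alpha_{t+1}(T_{\theta_{t+1}}\varphi_{t+1})\qquad(t<k).$$
Telescope these identities and use $1-e^{-u}-ue^{-u}\ge u^2e^{-u}/2$ to get
$$\lambda\Delta=\sum_{t=1}^k\alpha_t\big(T_{\theta_t}\varphi_t-e^{-u_t}\varphi_t\big)\ge\frac12\sum_{t=1}^k\alpha_t\big(u_te^{-u_t}\varphi_t\big).$$
Applying the lower bound in (1) at generations $t+1,\dots,k$ gives
$$\alpha_t(y)e^{-u_t(y)}\varphi_t(y)\ge\lambda\sum_{x:\,x_t=y}\mu(x).$$
Since $\sum_tu_t(x_t)=\log(1/v(x))$, the last two displays yield $\mu(\log(1/v))\le2\Delta$.

If $v\ge1/e$, then $1-v\le ev\log(1/v)$. If $v<1/e$, then $v\le v\log(1/v)$. Multiplying by $w/z_k$ and summing proves the claim. ∎

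**Lemma 2.5 (Accessible plans are visible).** *If $H\le\pi(A)S/(e\lambda)$ on a set $A$ of plans, then $A\subseteq\Omega_0$.*

*Proof.* Assume that $A$ is nonempty. By (1), $\Lambda_t(g)\le w(g)$, so (3) gives $z_t\le W_t$ for all $t$.

Put $z=w(A)/e$. We first show that $z_k\ge z$, which is clear if $k=1$. For $k\ge2$, let $\varphi'_t$ solve (2) from $\varphi'_{k-1}=\lambda Q_k1/z$. By (1), $\varphi_t'\le(\lambda/z)Q_{t+1}\cdots Q_k1$. So for $x\in A$,
$$\sum_{t=1}^{k-1}\theta_t\varphi'_t(x_t)\le\frac{\lambda W}{zS}H(x)\le1.$$
The lower bound in (1) now gives
$$\Lambda_{k-1}(\lambda Q_k1/z)\ge(\lambda/z)e^{-1}w(A)=\lambda.$$
Hence $z_k\ge z$ by (3) and strict monotonicity.

The same estimate for $\varphi_t$ gives $\log(1/v(x))\le\lambda WH(x)/(z_kS)\le1$ on $A$. ∎

*Proof of Theorem 2.1.* If the construction stops, take $\Omega$ to be the set of all plans. Then $U_k$ is empty, and Lemma 2.3 bounds the probability of passing by $\beta$, so there is nothing more to prove.

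Otherwise take $\Omega=\Omega_0$ if this set is nonempty, and the set of all plans if it is empty. This choice does not depend on the run or on $f$. Part (c) follows from Lemma 2.5, since $e\lambda\le\varepsilon n$.

Write $\bar\gamma=\gamma_k/z_k$, $\bar\gamma^i=\gamma_k^i/z_k$, $\bar w=w/z_k$ and $M=\bar\gamma(1)$. If the run passes and $U_k$ holds, then
$$\tfrac12\le M\le8,\qquad \sum_i\bar\gamma^i(1)^2\le M^2/n\le64/n .$$
We claim that on this event, except with probability $7e^{-\lambda\delta/8}$,
$$M\ge F(1)-\delta\qquad\text{and}\qquad\bar\gamma(h)\le F(h)+2\delta\quad\text{for }h\in\{f,\,1-f,\,2\}.\tag{9}$$

The first inequality fails with probability at most $e^{-\lambda\delta/8}$, by (6).

For the second, put $y_i=\lambda\bar\gamma^i(h)$. Since $h\le2$, we have $8\sum_iy_i^2\le2048\lambda^2/n\le\lambda\delta$. Apply (5) to the unplanted families, and $y-8y^2\le1/32$ to the planted one:
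$${\sum_i}'\,\ell(y_i)\ge\lambda\bar\gamma(h)-\lambda\delta-\tfrac1{32}.$$
By (7), each of the three choices of $h$ fails with probability at most $e^{1/4-8\lambda\delta}\le2e^{-\lambda\delta/8}$. This proves the claim.

Together with Lemma 2.3, the exceptional probability is at most $7e^{-\lambda\delta/8}+3ke^{-\lambda/16}\le\beta$. It remains to deduce the conclusions from (9) and $M\ge1/2$.

Take $h=2$ in (9) and in Lemma 2.4. This gives
$$2\mu(1)+2\Delta-2\delta\le2M\le2\mu(1)+\Delta+2\delta .$$
Lemma 2.4 also shows that $\Delta\ge0$. Hence $\Delta\le4\delta$ and $-\delta\le M-\mu(1)\le3\delta$.

The choices $h=f$ and $h=1-f$ then give $\bar\gamma(h)\le\mu(h)+6\delta$, and so $|\bar\gamma(f)-\mu(f)|\le7\delta$. Since $2e\Delta\le22\delta$, Lemma 2.4 yields
$$|\bar\gamma(f)-\bar w(f\mathbf 1_{\Omega_0})|\le29\delta,\qquad|M-\bar w(\Omega_0)|\le25\delta .$$
In particular, $\bar w(\Omega_0)\ge1/2-25\delta>1/4$, so $\Omega=\Omega_0$.

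Because $\hat f=\bar\gamma(f)/M$, we conclude that
$$|\hat f-\pi(f\mid\Omega)|\le54\delta/M<\varepsilon,\qquad|M/\bar w(\Omega)-1|\le100\delta<\varepsilon .$$
The first inequality is (a). The second is (b), since $M=Z_k/z_k$ in an ordinary run. ∎

## 3. Guarantees and diagnostics

Fix $S$, $n$ and $\varepsilon$, and let $\Omega$ and $\beta$ be as in Theorem 2.1. All runs in this section have width $S$.

**Corollary 3.1 (Boxplots, pooling and $\hat R$).** *The following hold for ordinary runs.*

*(a) Fix any $m$ real statistics. Except with probability $2m\beta/\varepsilon$, either the run does not pass or all $m$ empirical distribution functions are uniformly within $2\varepsilon$ of those under $\pi(\cdot\mid\Omega)$.*

*(b) Suppose that a run passes with probability $r>0$. The law of a uniformly chosen output from a pool of independent passing runs is within $\varepsilon+\beta/r$ of $\pi(\cdot\mid\Omega)$ in total variation, whatever the number of runs.*

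*(c) Let $f:E_k\to[0,1]$ have variance $\sigma^2>3\varepsilon$ under $\pi(\cdot\mid\Omega)$, and take $R\ge2$ runs. Except with probability $2R\beta$, either some run does not pass or the Gelman–Rubin (1992) statistic of $f$, in its basic form, satisfies*
$$\hat R^2\le1+\frac{2\varepsilon^2}{\sigma^2-3\varepsilon}.$$

*Proof.* (a) For a statistic $s$ and $1\le j\le1/\varepsilon$, let $q_j$ be its $j\varepsilon$-quantile under $\pi(\cdot\mid\Omega)$. Apply Theorem 2.1(a) to the indicators of $\{s\le q_j\}$ and $\{s<q_j\}$. Then use monotonicity between consecutive quantiles.

(b) For every set $A$, Theorem 2.1(a) gives $\big|\mathbb E[\hat{\mathbf 1}_A\mid\text{pass}]-\pi(A\mid\Omega)\big|\le\varepsilon+\beta/r$.

(c) The basic form is $\hat R^2=(S-1)/S+V_{\rm b}/V_{\rm w}$. Here $V_{\rm b}$ is the sample variance of the run means, and $V_{\rm w}$ is the average sample variance within runs. Applying Theorem 2.1(a) to $f$ and $f^2$ in each run gives $V_{\rm b}\le2\varepsilon^2$ and $V_{\rm w}\ge\sigma^2-3\varepsilon$. ∎

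The total variation distance between $\pi(\cdot\mid\Omega)$ and $\pi$ is $1-\pi(\Omega)$. By Theorem 2.1(b), on a passing run this is within $\varepsilon$ of $1-Z_k/W$, except with probability $\beta$. So the remaining error is described by one number, but that number involves the unknown $W$. We now show that the remaining error can be nearly total and still leave no trace in the runs.

**Proposition 3.2 (An undetectable omission).** *For each $k\ge4$ there are two maps $\mathcal G_k$ and $\mathcal G_k'$, on the same planar graph and with the same votes, with the following properties. Use the McCartan–Imai sampler for $k$ districts, with the spanning tree target and population tolerance $1\%$, as specified in Appendix A.*

*(a) On $\mathcal G_k'$, parents are chosen uniformly and every output has exactly the target law. A run passes at level $n$ with probability at least $1-nk/S$. A given party wins no seat in any output.*

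*(b) Runs on the two maps can be coupled so that, with probability at least $1-kS2^{-k}$, they have the same partial plans, district populations, weights, rejections and ancestry.*

*(c) Under the target on $\mathcal G_k$, that party wins $k-O(k/\log k)$ seats with probability tending to 1.*

The proof is in Appendix A. Consider $R$ runs with $RS=e^{o(k)}$. Any diagnostic computed from the data in (b) approves the two ensembles with the same probability, up to $o(1)$. One ensemble is correct, and the other is wrong about almost every seat.

An outlier analysis has one more resource, namely the enacted plan itself. We use the basic identity of conditional SMC (Andrieu, Doucet and Holenstein, 2010), whose proof we recall.

**Lemma 3.3 (Planting identity).** *Draw $X\sim\pi$ and plant it. Let $\omega$ be the record of all states and parents, with the planted nodes left unmarked. The law of $\omega$ has density $Z_k/W$ relative to that of an ordinary run, where $Z_k$ is computed as for an ordinary run and is zero if the run halts. Given $\omega$, the planted output is a uniformly chosen node of generation $k$.*

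*Proof.* Let $P(\omega)$ be the probability of $\omega$ in an ordinary run. Let $L_t$ be the sum of $Q_t1$ over the nodes of generation $t-1$, so that $Z_k=S^{1-k}\prod_tL_t$. Fix a node of generation $k$, with state $x$. The probability of obtaining $\omega$ with this node as the planted output is
$$\pi(x)\,S^{-k}\,P(\omega)\prod_{t=1}^k\frac{L_t}{Q_t(x_{t-1},x_t)}=\frac1S\cdot\frac{Z_k}{W}\,P(\omega).\qquad∎$$

The lemma already makes the rank of $X$ within its own planted run a valid $p$-value, by the exchangeability argument of Besag and Clifford (1989). Related tests are due to Harrison (2012) for importance sampling, and to Chikina, Frieze and Pegden (2017) for Markov chains. Theorem 2.1 adds two things. A planted run tests membership in $\Omega$, and it validates percentiles taken from a separate, existing ensemble.

**Theorem 3.4 (Outlier claims without convergence).** *Draw $X\sim\pi$. Make one run planted with $X$ and one independent ordinary run. Let $r$ be the probability that the ordinary run passes.*

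*(a) We have*
$$\mathbb P(X\notin\Omega,\ \text{planted run passes})\le\varepsilon+\beta,$$
$$\mathbb P(\text{planted run passes}\mid X\in\Omega)\ge(1-\varepsilon)^2(r-2\beta).$$

*(b) Fix a real score $s$, and let $\hat p$ be the fraction of the ordinary run's outputs with score at least $s(X)$. For every $\alpha\in[0,1]$,*
$$\mathbb P(\text{both runs pass and }\hat p\le\alpha)\le\alpha+2\varepsilon+2\beta .$$

*Proof.* Passing is a function of $\omega$. So for any set $A$, Lemma 3.3 and the planted case of Theorem 2.1(a) give
$$\mathbb P(X\in A,\ \text{planted run passes})=\mathbb E_{\rm planted}\big[\hat{\mathbf 1}_A;\ \text{pass}\big]\le\pi(A\mid\Omega)+\varepsilon+\beta.\tag{10}$$
Taking $A=\Omega^c$ proves the first bound in (a).

For the second bound, Lemma 3.3 and parts (a) and (b) of Theorem 2.1 give
$$\mathbb P(X\in\Omega,\ \text{planted run passes})=\mathbb E_{\rm ordinary}\Big[\frac{Z_k}{W}\hat{\mathbf 1}_\Omega;\ \text{pass}\Big]\ge(1-\varepsilon)^2\pi(\Omega)(r-2\beta).$$

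For (b), let $A=\{x:\pi(s\ge s(x)\mid\Omega)\le\alpha+\varepsilon\}$. Then $\pi(A\mid\Omega)\le\alpha+\varepsilon$, so by (10) the case $X\in A$ contributes at most $\alpha+2\varepsilon+\beta$.

For fixed $x\notin A$, apply Theorem 2.1(a) to the indicator of $\{s\ge s(x)\}$. It shows that the ordinary run passes with $\hat p\le\alpha$ with probability at most $\beta$. ∎

## 4. Discussion

**Repetition should be reported for every generation.** The number $\min_t n_t$ does not refer to any statistic. It therefore also covers questions that arise after the ensemble is built, provided that they are not chosen by inspecting it. The ancestry of the final outputs is not a substitute, as the temporary takeover shows.

**Agreement among runs does not show that the target has been covered.** Passing runs agree whether or not they are right. A small $\hat R$ is thus to be expected of them. Pooling more of them, or doubling their width, leads to essentially the same conditioned target. When $\beta$ is small, a run with a substantial fraction of plans outside $\Omega$ is very unlikely also to pass. Discarding repetitive runs can therefore discard the evidence of an omission.

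**Outlier claims can be protected with one more run.** The bound in Theorem 3.4(b) does not depend on $\pi(\Omega)$. Its null hypothesis concerns a labeled plan, so the enacted districts must be put in an order drawn from the conditional law under $\pi$.

**The guarantee has limits.**

- The constant $c$ has not been optimized and is much too small for numerical error bars.
- The theorem says nothing about runs that fail the check, such as the heavily collapsed runs reported by Cannon, DeFord and Duchin (2024).
- The set $\Omega$ may contain some orderings of a partition and omit others. An omission of labeled plans can therefore appear as a reweighting of unlabeled ones.
- Markov chain moves such as those of O'Sullivan, Imai and McCartan (2026) can be absorbed into the $Q_t$ if they are fixed in advance. Tuning that adapts to the run is not covered, and neither are other resampling schemes.
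- We do not know the optimal dependence of $\beta$ on $k$.

## Appendix A. Proof of Proposition 3.2

**The sampler.** We use the algorithm of McCartan and Imai (2023) with $\rho=1$ and $J=0$. An attempted split draws a uniform spanning tree of the unassigned region and removes one of its $K$ best-balanced edges, chosen uniformly. The split is accepted if the new district is within tolerance and so is the remainder's population per district. We fix $K$ to be at least the largest possible number of edges that give a district within tolerance, as their analysis requires. Each acceptable edge is then chosen with probability $1/K$.

The weight is the reciprocal of the number of edges between the new district and the remainder. The final weight also contains the exact labeling correction, which depends only on the adjacency graph of the districts. On unlabeled plans, the target is proportional to the product of the districts' spanning tree counts.

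**The maps.** Place cities $1,\dots,k$ in a row. Gap $j$ lies between cities $j$ and $j+1$, and contains one town and $k$ villages. Each village is adjacent to city $j$ and to the town. The town is also adjacent to city $j+1$. This graph is planar.

In $\mathcal G_k$, each village has population 1 and each town has population $k$. City 1 has population $100k$, and every other city has population $98k$. A district must therefore have population in $[99k,101k]$. To obtain $\mathcal G_k'$, move one nonvoter from city $j+1$ to the town of gap $j$, for each $j$.

The party's vote margins are as follows:

- $0$ in each village;
- $2j-k$ in the town of gap $j$;
- $-1$ in city 1;
- $k-2j+1$ in city $j$, for $j\ge2$.

In either map, each district contains exactly one city, and the districts' adjacency graph is a path. Let $o_j$ be the population of gap $j$ that is assigned to city $j$, and put $o_0=o_k=0$. District $j$ has population $100k+o_j-o_{j-1}$. So balance means that $|o_j-o_{j-1}|\le k$ for all $j$.

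If the town goes with city $j+1$, the villages may be divided in any way, and $0\le o_j\le k$. We call such a gap *low*. Otherwise contiguity forces the whole gap to go with city $j$, and we call it *high*. A high gap has $o_j=2k$ in $\mathcal G_k$ and $o_j=2k+1$ in $\mathcal G_k'$.

If all gaps are low, every district has margin $-1$. A district between two high gaps has margin $+1$.

**Part (a).** The remainder must stay connected, so each split removes the leftmost or the rightmost remaining city. In $\mathcal G_k'$, a high gap cannot be next to a low gap or to an end. Hence all gaps are low, and the party wins no seat.

In an untouched gap, a uniform spanning tree joins one village to both of its neighbors. It joins each other village to one of the two by an independent fair choice. The acceptable edges are the two edges at the doubly joined village, in each outermost untouched gap. Removing one of these two at random divides the villages uniformly, and it always leaves $k$ edges between the district and the remainder.

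So all nodes of a generation have the same weight and the same acceptance probability. Parents are therefore uniform and independent of the earlier generations. The states along the lineage of an output follow the row-normalized matrices $Q_t$. These have constant row sums on the reachable states, so the output has law $\pi$.

With uniform parents, $C_t=1/n_t$ satisfies
$$C_1=1/S,\qquad \mathbb E[C_t\mid\text{past}]=C_{t-1}+(1-C_{t-1})/S.$$
It is thus a nonnegative submartingale with $\mathbb EC_k\le k/S$. Doob's inequality gives $\mathbb P(\max_tC_t>1/n)\le nk/S$.

**Part (b).** Suppose that every $o_j$ drawn so far is less than $k$. Then no split in $\mathcal G_k$ can create a high gap. Every spanning tree therefore has the same acceptable edges in both maps, with the same resulting weights and district populations.

So the two runs can be coupled until some node draws $o_j=k$. In $\mathcal G_k'$, each accepted split does this with probability $2^{-k}$, and there are fewer than $kS$ accepted splits.

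**Part (c).** In $\mathcal G_k$, the target weight is a product over gaps. Each of the $2^k$ low divisions of a gap contributes 1. A high gap contributes $k2^{k-1}$, the number of spanning trees of $K_{2,k}$. Divide each gap's contribution by $2^k$.

The valid plan with $(o_1,\dots,o_{k-1})=(k,2k,\dots,2k,k)$ then has weight $4^{-k}(k/2)^{k-3}$. The plans with at least $m$ low gaps have total weight at most $2^k(k/2)^{k-1-m}$. Hence
$$\pi(\text{at least }m\text{ low gaps})\le8^k(k/2)^{2-m}.$$
For $m=\lceil3k/\log k\rceil$ this tends to zero, because $\log8<3$. When there are fewer than $m$ low gaps, at least $k-2m-2$ districts lie between two high gaps, and the party wins all of them. ∎
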